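# THE EXACT LSH DISTORTION OF NONNEGATIVE COSINE IN HIGH DIMENSIONS, AND A SHARPER k-SETS THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distortion of a similarity is the least factor within which it can be approximated by the collision probability of a locality sensitive hashing (LSH) scheme. We sharpen the two main distortion bounds of Chierichetti, Kumar, Panconesi, and Terolli. First, for each $p\ge1$ and all sufficiently large $n$, the dot product of nonnegative vectors in the unit ball of $\ell_p^n$ has distortion exactly $n^{1-1/p}$. This gives $\sqrt n$ for cosine and proves their conjecture with the optimal constant. Second, we extend their $k$-sets theorem from $k=o(\sqrt n)$ to $n\ge Ck\ln k$, for an absolute constant $C$. For each fixed $k\ge2$ we show that its error term, previously bounded by $O(k/n)$, is $\Theta(n^{-(2k-1)})$. As a consequence of the wider range, the Braun–Blanquet similarity on $n$ elements has distortion $2-O(\log n/n)$. The second-order term is optimal up to the logarithm.

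**Key words.** locality sensitive hashing, distortion, cosine similarity, intersecting families

## 1. Introduction.

An LSH scheme represents a similarity as the probability that a random hash function takes the same value on two objects. Such a representation yields short sketches and fast near-neighbor search, but many common similarities do not have one. Chierichetti, Kumar, Panconesi, and Terolli [6] measured this failure by the *distortion* of a similarity $S$: the least $\delta$ for which some LSHable $S'$ satisfies $S/\delta\le S'\le S$.

Their two principal examples are cosine and Braun–Blanquet. They placed the distortion of cosine on nonnegative vectors in $n$ dimensions between $\sqrt n$ and $6\sqrt n$. They placed that of Braun–Blanquet on subsets of $[n]$ between $2-O(n^{-1/3})$ and $2-\Theta(1/n)$. They also left two questions open:

(Q1) Does the dot product on the unit $\ell_p$ ball have distortion $\Theta(n^{1-1/p})$ for every $p\ge1$ [6, Conjecture 4.5]?

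(Q2) What is the true error term in the $k$-sets theorem, the tool behind the Braun–Blanquet bound [6, section 5.4]?

We answer (Q1) with the exact constant, and (Q2) for every fixed $k$ up to a factor depending on $k$. Table 1 lists the bounds.

TABLE 1. *Earlier and new bounds. Vectors are nonnegative, $k\ge2$, and $C$ is an absolute constant.*

| Quantity | Bound in [6] | This paper |
|---|---|---|
| Cosine, large $n$ | in $[\sqrt n,6\sqrt n]$ | $=\sqrt n$ (Theorem 4.1) |
| Cosine, every $n$ | $\le6\sqrt n$ | $\le\sqrt n+1$ (Theorem 4.3) |
| $\ell_p$ dot product | $\ge n^{1-1/p}$; $\le6n^{1-1/p}$ if $p\ge2$ | $=n^{1-1/p}$ for $p\ge1$, $n\ge n_0(p)$ (Theorem 4.1) |
| $k$-sets error, $n\ge Ck^2$ | $O(k/n)$ if $k=o(\sqrt n)$ | $=a_k/\binom n{2k-1}\le(Ck^2/n)^{2k-1}$ (Theorem 5.1) |
| $k$-sets error, $Ck\ln k\le n\le Ck^2$ | none | $\le e^{-n/(Ck)}$ (Theorem 5.1) |
| Braun–Blanquet | $\ge2-O(n^{-1/3})$ | $\ge2-O(\log n/n)$ (Theorem 5.8) |

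**Dot products.** Our hash is a race among Poisson processes, one for each coordinate. The processes are shared, but each vector privately discards some of the points on its small coordinates. Sharing makes collisions frequent enough, and discarding keeps their probability below the dot product. To lose nothing in the constant, we let the rates of a vector depend on how far it is from the constant vector.

**The $k$-sets method.** Suppose that disjoint $k$-sets never collide. The $k$-sets theorem says that sets with one common element collide, on average, hardly more often than under MinHash. The proof in [6] uses the Hilton–Milner theorem to discard the hash classes that have no common element, which requires $k=o(\sqrt n)$. We instead delete ground elements one at a time. At each step we find an element whose pairs do no better than under MinHash, up to an error that is exponentially small in $n/k$ and is zero for $n\ge Ck^2$.

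## 2. Related work.

MinHash, the LSH for the Jaccard similarity, is due to Broder [3]. Charikar [4] gave necessary conditions for LSHability. Distortion was introduced in [6] and has since been studied for the Ulam and Cayley similarities on permutations [5, 12]. We know of no earlier improvement of the bounds from [6] in Table 1.

Sampling with shared exponential clocks or Poisson processes is well known; see Moulton and Jiang [11], Angel and Spinka [1], and Li and Anantharam [9]. Thinned Poisson processes are used in [13] to hash a product form of the Jaccard similarity. A thinned race of this kind already suffices for the order of magnitude in (Q1). Our contribution is the choice of rates and speeds that gives the exact value. The idea of treating small and large coordinates differently is from [6].

Bavarian et al. [2] proved that MinHash is optimal for two players who hold independent random sets and must each choose an element of their set. They left negatively correlated sets open. In the $k$-sets problem the sets are almost disjoint, and a hash value need not be an element. The hash classes are intersecting families. Ellis and Lifshitz [7] bound the size of a union of a fixed number of such families, whereas we count pairs inside an unbounded number of them. Lemma 5.3 is a sampling property of the type used for direct product theorems by Impagliazzo et al. [8]; we prove the form that we need.

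## 3. Preliminaries.

We write $[n]=\{1,\dots,n\}$ and $\mathcal U_{n,k}=\binom{[n]}k$. For a set $y$ and an element $j\notin y$, we write $y+j$ for $y\cup\{j\}$.

DEFINITION 3.1 (LSH [4]). *A function $S$ on pairs from a finite universe is* LSHable *if there is a random function $h$ with $\Pr[h(X)=h(Y)]=S(X,Y)$ for all $X,Y$.*

DEFINITION 3.2 (distortion [6]). *The* distortion *of a symmetric nonnegative function $S$ is the least $\delta\ge1$ such that some LSHable $S'$ satisfies $S(X,Y)/\delta\le S'(X,Y)\le S(X,Y)$ for all $X\ne Y$.*

Let $B_{p,n}=\{x\in\mathbf R_+^n:\|x\|_p\le1\}$. We write $\mathsf{distortion}(\mathrm{DOT}_{p,n})$ for the supremum, over finite universes contained in $B_{p,n}$, of the distortion of $\langle x,y\rangle$. Cosine is the case of unit vectors with $p=2$. By [6, Theorem 4.4],

$$\mathsf{distortion}(\mathrm{DOT}_{p,n})\ge n^{1-1/p},\tag{3.1}$$

and this is witnessed by unit vectors, namely the standard basis and the constant vector.

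The Braun–Blanquet similarity of distinct sets $X,Y\subseteq[n]$ is $|X\cap Y|/\max(|X|,|Y|)$. MinHash maps a set to its first element in a random order and has collision probability $|X\cap Y|/|X\cup Y|$.

## 4. The distortion of dot products.

In this section we show that (3.1) is an equality in high dimensions. Throughout, $\delta=n^{1-1/p}$. By Hölder's inequality, $\|x\|_1\le\delta\|x\|_p$.

THEOREM 4.1. *For each $p\ge1$ there is an $n_0(p)$ such that $\mathsf{distortion}(\mathrm{DOT}_{p,n})=n^{1-1/p}$ for all $n\ge n_0(p)$. In particular, cosine on nonnegative vectors has distortion exactly $\sqrt n$ for all sufficiently large $n$.*

We describe the scheme (section 4.1), choose its parameters (section 4.2), and then give a slightly weaker bound that holds in every dimension (section 4.3).

### 4.1. Thinned races.

Let $\Pi_1,\dots,\Pi_n$ be independent unit-rate Poisson processes on $(0,\infty)$, shared by all vectors. A vector $x$ is assigned *rates* $u_j\ge0$ and positive *speeds* $w_j\ge u_j$. Using private coins, it keeps each point of $\Pi_j$ independently with probability $\theta_j=u_j/w_j$. A kept point $z\in\Pi_j$ *arrives* at time $z/w_j$. The arrivals from $\Pi_j$ thus form a Poisson process of rate $u_j$.

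Suppose that $\sum_ju_j\le1$. Give $x$ an additional, private Poisson source of rate $1-\sum_ju_j$. Let $h(x)=j$ if the first arrival comes from $\Pi_j$, and let $h(x)$ be a symbol unique to $x$ if it comes from the private source. Then $\Pr[h(x)=j]=u_j$.

For a second vector $y$, denote the corresponding parameters by $v_j,w'_j,\theta'_j$. Let $P_i=\Pr[h(x)=h(y)=i]$.

LEMMA 4.2. *Let $m_i=\min\{u_i,\,u_i^2(2+1/w_i)\}$, and define $m_i'$ in the same way for $y$. Then*

$$\frac{u_iv_i}{w_i'+(1-v_i)w_i}\le P_i\le\sqrt{m_im_i'}.$$

*Proof.* Condition on the first arrival of $x$ coming from $\Pi_i$ at time $\tau$, an event with density $u_ie^{-\tau}$. The point $w_i\tau$ is kept by $y$ with probability $\theta_i'$, and it then arrives for $y$ at time $w_i\tau/w_i'$. Under the conditioning, the processes $\Pi_j$ with $j\ne i$ are independent and Poisson, with intensity $1-\theta_j$ below $w_j\tau$ and intensity $1$ above. So the arrivals of $y$ from sources other than $\Pi_i$ have total intensity at most $1-v_i$. Hence

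$$P_i\ge\int_0^\infty u_ie^{-\tau}\,\theta_i'\,e^{-(1-v_i)w_i\tau/w_i'}\,d\tau,$$

which is the lower bound.

Given the shared processes, $h(x)$ and $h(y)$ are independent. By Cauchy–Schwarz, it is therefore enough to show that two runs for $x$, with independent private randomness, both return $i$ with probability at most $m_i$. The bound $u_i$ is clear. The two runs stop at the same point of $\Pi_i$ with probability at most $u_i\theta_i=u_i^2/w_i$. Otherwise one of them returns $i$ while the other is still running, and by memorylessness the other then returns $i$ with probability $u_i$. This contributes at most $2u_i^2$. □

### 4.2. Proof of Theorem 4.1.

By (3.1) only the upper bound is needed. If $p=1$, hash each $x$ independently, to $j$ with probability $x_j$ and otherwise to a symbol of its own.

Now fix $p>1$, let $1/p+1/q=1$, and let $n$ be large. Implicit constants depend only on $p$. Put

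$$r=\max(p,2),\qquad\varphi=n^{-1/p},\qquad\omega=12/\delta^2.$$

For $x\in B_{p,n}$, let $X=\|x\|_1$ and $D=(X+\delta)/2$, so that $\max(X,\delta/2)\le D\le\delta$. Define

$$u_j=\max\{x_j/D,\ \kappa x_j^r\},\qquad w_j=\max\{u_j,\omega\},$$

where $\kappa$ is the largest number in $[0,1]$ for which $\sum_ju_j\le1$. Since $\sum_ju_j\le X/D+\kappa$, we have

$$\kappa\ge1-\frac XD=\frac{\delta-X}{\delta+X}.\tag{4.1}$$

Moreover, $\kappa=1$ or $\sum_ju_j=1$. We run the race with these parameters, and fix $x\ne y$.

If $u_i=\kappa x_i^r$, then $m_i\le u_i\le x_i^2$. Otherwise $u_i\le2x_i/\delta$, and $m_i\le3u_i^2/\omega\le x_i^2$. Lemma 4.2 gives $P_i\le x_iy_i$. It remains to prove that

$$\sum_iP_i\ge\langle x,y\rangle/\delta.\tag{4.2}$$

For a coordinate with $x_iy_i>0$, let $R_i=x_iy_i/P_i$. Fix such an $i$, and name the two vectors so that $s=x_i\le t=y_i$. Note that

$$s/u_i\le D\le\delta,\qquad sw_i/u_i\le\max(s,12/\delta),$$

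and likewise for $y$.

*Small coordinates.* If $t\le1/4$, then Lemma 4.2 gives

$$R_i\le\frac{st(w_i+w_i')}{u_iv_i}\le\delta\big(\max(s,12/\delta)+\max(t,12/\delta)\big)\le\frac\delta2.\tag{4.3}$$

*Large coordinates.* Suppose that $t>1/4$, and write $g=1-t$ and $\sigma=\sum_{j\ne i}y_j$. We have $\|y\|_1\le1+\delta(1-4^{-p})^{1/p}$. By (4.1) applied to $y$, it follows that $v_i=\Omega(1)$, and hence $w_i'=v_i$.

Either $v_i\ge t^r$, or the rates of $y$ sum to $1$. Since $\sum_{j\ne i}y_j^r\le1-t^r$, in both cases

$$1-v_i\le1-t^r+2\sigma/\delta=O(g+\sigma/\delta)=O(g^{1/p}).\tag{4.4}$$

The last step uses $\sigma\le\delta(1-t^p)^{1/p}$. Lemma 4.2 now gives

$$R_i\le tD+\frac t{v_i}(1-v_i)\max(s,12/\delta)\le\delta-\delta g-\frac{\delta-X}8+O\big((1-v_i)(s+1/\delta)\big).\tag{4.5}$$

Call $x$ *flat* if all its coordinates lie in $[\varphi/2,2\varphi]$. We claim that $R_i\le\delta$ if $x$ is not flat. The function $\psi(z)=z^p/p+1/q-z$ is nonnegative on $[0,\infty)$, and it is $\Omega(1+z)$ outside $[1/2,2]$. Since $\|x\|_p\le1$,

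$$\delta-X\ge\varphi\sum_j\psi(x_j/\varphi)=\Omega(\varphi+s).$$

Here we use the term $j=i$ if $s>2\varphi$, and otherwise any coordinate that violates flatness. On the other hand, $\delta^{1/p}\varphi^{1/q}=1$ and $s\le s^{1/q}$, so Young's inequality gives

$$g^{1/p}(s+1/\delta)\le\delta^{-1/p}(\delta g+s)+\delta^{-1}(\delta g+\varphi)=o(\delta g+\varphi+s).$$

Together with (4.4) and (4.5), this proves the claim.

*The remaining case.* If $R_i\le\delta$ for all $i$, then (4.2) holds. So suppose that $R_i>\delta$ for some $i$, and keep the notation above. Then $t>1/4$ and $x$ is flat. By (4.5), $g=O(1/\delta)$. By (4.4) and (4.5),

$$R_i\le\delta-\delta g+O(g+\sigma/\delta)\le\delta+O(\sigma/\delta).$$

Thus the deficit at coordinate $i$ is

$$\frac{st}\delta-P_i\le\frac{st(R_i-\delta)}{\delta^2}=O\!\left(\frac{\varphi\sigma}{\delta^3}\right).$$

For $j\ne i$ we have $x_j\le2\varphi\le1/4$ and $y_j\le(pg)^{1/p}\le1/4$. By (4.3), these coordinates have total surplus

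$$\sum_{j\ne i}\left(P_j-\frac{x_jy_j}\delta\right)\ge\sum_{j\ne i}\frac{x_jy_j}\delta\ge\frac{\varphi\sigma}{2\delta}.$$

For large $n$ the surplus covers the deficit, which proves (4.2). □

### 4.3. A bound for every dimension.

THEOREM 4.3. *For all $n\ge1$ and $p\ge1$, $\mathsf{distortion}(\mathrm{DOT}_{p,n})\le2n^{1-1/p}$. If $p\le2$, it is at most $n^{1-1/p}+1$.*

*Proof.* First consider unit vectors $x,y$, not necessarily distinct, hashed with independent private coins. Their $\ell_1$ norms $X,Y$ lie in $[1,\delta]$. Use rates $u_j=x_j$ and speeds $w_j=\max(x_j,1/X)\le1$, with no private source. This time let the hash value be the first arriving *point*.

A point $z\in\Pi_i$ is the value of both vectors exactly when both keep it and no point arrives before it for either of them. The points that precede it for $x$ and for $y$ have expected numbers $zX/w_i$ and $zY/w_i'$. In expectation at least $z\theta_i\theta_i'$ points are of both kinds. So the number of obstructing points is Poisson with mean $z\Lambda_i$, where $\Delta_i=w_iw_i'\Lambda_i$ satisfies

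$$\max(Xw_i',Yw_i)\le\Delta_i\le Xw_i'+Yw_i-x_iy_i.$$

The collision probability is

$$\sum_i\int_0^\infty\theta_i\theta_i'e^{-z\Lambda_i}\,dz=\sum_i\frac{x_iy_i}{\Delta_i}.$$

Since $Xw_i'\cdot Yw_i\ge1$, we have $1\le\Delta_i\le2\delta$.

Let $p\le2$. If $w_i'=1/Y$, then $\Delta_i\le\delta/Y+Y\le\delta+1$. The case $w_i=1/X$ is symmetric. Otherwise $w_i=x_i=s$ and $w_i'=y_i=t$. Then $X\le s+\delta(1-s^p)^{1/p}\le s+\delta\sqrt{1-s^2}$, and similarly for $Y$. By Cauchy–Schwarz,

$$\Delta_i\le st+\delta\big(t\sqrt{1-s^2}+s\sqrt{1-t^2}\big)\le1+\delta.$$

For a general $x\in B_{p,n}$, run this scheme on $x/\|x\|_p$ with probability $\|x\|_p$, and otherwise output a symbol unique to $x$. This scales collision probabilities and dot products by the same factor. □

## 5. A sharper k-sets method.

Let $k\ge2$ and $n\ge2k-1$. For a similarity $S$ on $\mathcal U_{n,k}$, let $f(S)$ be the average of $S(X,Y)$ over the pairs with $|X\cap Y|=1$. Define

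$$E_k(n)=\max_Sf(S)-\frac1{2k-1},$$

where $S$ ranges over the LSHable similarities that vanish on disjoint pairs. Theorem 5.1 of [6] states that $E_k(n)=O(k/n)$ if $k=o(\sqrt n)$. Lemma 5.9 of [6] states that $E_k(n)=\Omega\big(1/\binom n{2k-1}\big)$. We show that the latter has the right dependence on $n$.

THEOREM 5.1. *There is an absolute constant $C$ such that the following hold for every $k\ge2$.*

(i) *If $Ck\ln k\le n\le Ck^2$, then $E_k(n)\le e^{-n/(Ck)}$.*

(ii) *There is a number $a_k\ge2/3$ such that, for all $n\ge Ck^2$,*

$$E_k(n)=a_k\binom n{2k-1}^{-1}\le\left(\frac{Ck^2}n\right)^{2k-1}.$$

We first collect two facts about disjoint random sets (section 5.1) and use them to find an element to delete (section 5.2). We then prove the theorem (section 5.3), apply it to Braun–Blanquet (section 5.4), and discuss its range (section 5.5).

### 5.1. Disjoint random sets.

In this subsection $n\ge8k$, $\lambda=(k-1)/(n-1)$, and $W$ is a set with $|W|\ge3n/4$. The *density* of a family of $a$-subsets of $W$ is its size divided by $\binom{|W|}a$.

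LEMMA 5.2. *Let $x,y$ be uniformly random disjoint subsets of $W$ of sizes $a,b\le k-1$. Let $G,G'$ be families of $a$-sets and $b$-sets with densities $\gamma,\gamma'$. Then*

$$\big|\Pr[x\in G,\ y\in G']-\gamma\gamma'\big|\le2\lambda\sqrt{\gamma\gamma'}.$$

*If $a=b=k-1$, then also $\Pr[x,y\in G]\le\gamma^2+4\lambda^2\gamma$.*

*Proof.* The normalized adjacency matrix of the disjointness graph on $(k-1)$-subsets of $W$ has eigenvalues

$$(-1)^d\prod_{t=0}^{d-1}\frac{k-1-t}{|W|-k+1-t},\qquad0\le d\le k-1,$$

where $d=0$ corresponds to the constant functions [10]. The $d$th eigenvalue has absolute value at most $(2\lambda)^d$, and it is negative for $d=1$. Expanding the indicator functions in an eigenbasis gives both claims when $a=b=k-1$.

For smaller sizes, generate $x,y$ as random subsets of two disjoint $(k-1)$-sets. This replaces each indicator by an average of its values, which has the same mean and no larger second moment. □

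LEMMA 5.3. *Let $x,y$ be uniformly random disjoint subsets of $W$ of sizes $a,b\le k$. Let $G$ be a family of $b$-sets with density $\gamma$. For every $\zeta>0$,*

$$\Pr_x\Big[\big|\Pr[y\in G\mid x]-\gamma\big|>\zeta\Big]\le3e^{-\zeta n/(2k)},$$

*and this probability is zero if $n\ge2k^2/\zeta$.*

*Proof.* Assume $b\ge1$. Delete the elements of $x$ from $W$ one at a time, in random order. The density of $G$ in the remaining set is a martingale that starts at $\gamma$ and ends at $\Pr[y\in G\mid x]$.

Suppose that $w$ elements remain, so that $w-b\ge n/2$, and let $z$ be a random $b$-subset of them. Deleting $j$ conditions on the event $j\notin z$. It changes the density by

$$Z_j=-\frac{\operatorname{Cov}(\mathbf 1_{z\in G},\mathbf 1_{j\in z})}{1-b/w},\qquad|Z_j|\le\frac bw\le\frac{2k}n.$$

This proves the last claim.

The covariance matrix of the indicators $\mathbf 1_{j\in z}$ has largest eigenvalue $\frac bw\cdot\frac{w-b}{w-1}\le\frac bw$. Hence $\sum_j\operatorname{Cov}(\mathbf 1_{z\in G},\mathbf 1_{j\in z})^2\le b/(4w)$, and

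$$\mathbf E_jZ_j^2\le\frac b{4(w-b)^2}\le\frac k{n^2}.$$

Let $Z$ be the sum of the $a$ increments and let $\tau=\pm n/(2k)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we get $\mathbf Ee^{\tau Z}\le e^{\tau^2k^2/n^2}=e^{1/4}$. Markov's inequality finishes the proof. □

### 5.2. Deleting an element.

We call the values of a hash function *colors*. Following [6], a function $h$ on $\mathcal U_{n,k}$ is *acceptable* if disjoint sets always get different colors. Let $(X,Y)$ be a uniformly random pair of $k$-sets with $|X\cap Y|=1$.

LEMMA 5.4. *There is an absolute integer constant $C_0$ such that, if $k\ge2$ and $n\ge C_0k\ln k$, then every acceptable $h$ has an element $v\in[n]$ with*

$$\Pr[h(X)=h(Y)\mid v\in X\cup Y]\le\frac{1+\xi_n}{2k-1}.$$

*Here $\xi_n=0$ if $n\ge C_0k^2$, and $\xi_n=e^{-n/(C_0k)}$ otherwise.*

The rest of this subsection proves the lemma. Fix $\theta=10^{-3}$ and $\eta=10^{-10}$, and take $C_0$ large. In particular, $\lambda\le\eta/8$.

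Call a quantity *negligible* if it is at most $n^{O(1)}e^{-\Omega(n/k)}$, with implicit constants independent of $C_0$, and is zero when $n\ge C_0k^2$. We write $\mathrm{negl}$ for such quantities. The probability in Lemma 5.3 is negligible whenever $\zeta\ge\eta/4$. Since $n/k\ge C_0\ln k$, a large enough $C_0$ makes every negligible term below at most $\min(0.1,\xi_n)$.

For an element $j$ and a color $c$, let $\beta_{j,c}$ be the fraction of the $k$-sets containing $j$ that have color $c$. Choose a pair $(j,c)$ maximizing $\beta_{j,c}$, and name it $(v,0)$. Put

$$\beta=\beta_{v,0},\qquad\varepsilon=1-\beta,\qquad V=[n]\setminus\{v\}.$$

Call $j$ *heavy* if $\beta_{j,c}\ge1-\theta$ for some color, which is then unique and is denoted by $c_j$. Let $H$ be the set of heavy elements of $V$.

LEMMA 5.5. *If $i\ne j$, then $\min(\beta_{i,c},\beta_{j,c})\le3\lambda$ for every $c$. In particular, distinct heavy elements have distinct colors $c_j$. Moreover, $\lambda|H|\le3\theta$.*

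*Proof.* Among the $(k-1)$-subsets of $[n]\setminus\{i,j\}$, the families $\{z:h(z+i)=c\}$ and $\{z:h(z+j)=c\}$ have densities at least $\beta_{i,c}-\lambda$ and $\beta_{j,c}-\lambda$. No member of the first is disjoint from a member of the second. By Lemma 5.2, one of the two densities is at most $2\lambda$.

Suppose that $\lambda|H|>3\theta$. Then $v$ is heavy too, so we can pick $t$ heavy elements with $3\theta<(t-1)\lambda\le1$. Their colors are distinct, so a random $k$-set contains at least one of them with probability at least $(1-\theta)tk/n$. By the Bonferroni inequality, this probability is at most

$$\frac{tk}n\left(1-\frac{(t-1)\lambda}2+\frac{(t-1)^2\lambda^2}6\right)\le\frac{tk}n\left(1-\frac{(t-1)\lambda}3\right),$$

a contradiction. □

From now on $x,y$ are uniformly random disjoint $(k-1)$-subsets of $V$. For families of such sets, write $\mu(G)=\Pr[x\in G]$ and $K(G,G')=\Pr[x\in G,\,y\in G']$. Let $\chi(x)=h(x+v)$ and $B=\{x:\chi(x)\ne0\}$, so that $\mu(B)=\varepsilon$. Define

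$$A=\Pr[\chi(x)=\chi(y)],\qquad t_j(x)=\Pr[h(y+j)=\chi(x)\mid x]\ \ (j\in x),\qquad r(x)=\sum_{j\in x}t_j(x).$$

Given that $v\in X\cup Y$, it is the common element with probability $1/(2k-1)$. Otherwise the pair is distributed as $\{x+v,\,y+j\}$, with $j$ uniform in $x$. Therefore

$$(2k-1)\Pr[h(X)=h(Y)\mid v\in X\cup Y]=A+2\,\mathbf Er(x).\tag{5.1}$$

We must show that the right-hand side is at most $1+\mathrm{negl}$.

For $l\in H$, let $b_l=\Pr[\chi(x)=c_l\mid l\in x]$. For distinct $j,l\in H$, let $d_{jl}=\Pr[h(z+j+l)\ne c_j]$, where $z$ is a uniform $(k-2)$-subset of $V\setminus H$. Since $c_j\ne c_l$,

$$d_{jl}+d_{lj}\ge1.\tag{5.2}$$

Call $x$ *typical* if it has the following four properties.

(P1) For all $j\in V$ and all colors $c$, $\big|\Pr[h(y+j)=c\mid x,\,j\notin y]-\beta_{j,c}\big|\le\eta$.

(P2) $\Pr[y\in B\mid x]\le\varepsilon+\eta$.

(P3) For all $l\in H\setminus x$, $\Pr[\chi(y)=c_l\mid x,\,l\in y]\le b_l+\eta$.

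(P4) For all $j\in H\cap x$ and $l\in H\setminus x$,
$$d_{jl}(x):=\Pr\big[h(y+j)\ne c_j\mid x,\ y\cap H=\{l\}\big]\ge d_{jl}-\eta.$$

LEMMA 5.6. *The probability that $x$ is not typical is negligible.*

*Proof.* We use Lemma 5.3 and a union bound over $j$ and $l$. For (P2), the ground set is $V$. For (P3), condition on $l\notin x$ and use the ground set $V\setminus\{l\}$. For (P4), condition on $x\cap H$ and use $V\setminus H$, which has at least $3n/4$ elements by Lemma 5.5.

For (P1), fix $j$, condition on whether $j\in x$, and use $V\setminus\{j\}$. On this ground set, the family $\{y:h(y+j)=c\}$ has density within $\lambda$ of $\beta_{j,c}$. Merge the colors of density below $\eta/4$ into $O(1/\eta)$ groups, each of density at most $\eta/2$. Apply Lemma 5.3 with $\zeta=\eta/4$ to each group and to each of the at most $4/\eta$ other colors. If none of these deviates by more than $\zeta$, then (P1) holds for the unmerged colors. It also holds for a merged color, because both numbers being compared lie in $[0,\eta]$. □

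The next lemma says that $r(x)$ is essentially a single one of its terms. It takes the place of the Hilton–Milner theorem.

LEMMA 5.7. (a) *There is a function $\nu\ge0$ with negligible mean such that $r(x)\le\max_{j\in x}t_j(x)+3\eta+\nu(x)$ for all $x$.*

(b) *If $t_j(x)\ge1/2$, then $r(x)\le t_j(x)+\mathrm{negl}$.*

*Proof.* Let $\Gamma_c(y)=\{j\in V\setminus y:h(y+j)=c\}$. For fixed $y$, these sets partition $V\setminus y$. If $y$ is disjoint from $x$, then $\Gamma_{\chi(x)}(y)\subseteq x$, because every set of color $\chi(x)$ meets $x+v$. Hence $r(x)=\mathbf E\big[|\Gamma_{\chi(x)}(y)|\bigm|x\big]$.

Put $m=\eta/\lambda$, and let $\nu(x)$ be the contribution to this expectation of the sets $y$ with $|\Gamma_{\chi(x)}(y)|>m$. Given $y$, the set $x$ contains a specified set of size $a$ with probability at most $(2\lambda)^a$. Thus

$$\mathbf E\nu\le\mathbf E_y\sum_{c:\,|\Gamma_c(y)|>m}|\Gamma_c(y)|\,(2\lambda)^m\le ne^{-\eta n/k}.$$

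Also, $\nu=0$ if $m\ge k-1$. So $\mathbf E\nu$ is negligible.

Now fix $x$, write $\Gamma=\Gamma_{\chi(x)}$, and work on the ground set $V\setminus x$. By acceptability,

$$j\in\Gamma(y),\quad j'\in\Gamma(y'),\quad j\ne j'\quad\Longrightarrow\quad y\cap y'\ne\varnothing.\tag{5.3}$$

The sets $y$ with $|\Gamma(y)|\ge2$ therefore intersect pairwise, and by Lemma 5.2 they have density at most $2\lambda$. Those with $2\le|\Gamma(y)|\le m$ contribute at most $2\lambda m=2\eta$ to $r(x)$.

Let $u_j$ be the density of $\{y:\Gamma(y)=\{j\}\}$, and let $u=\sum_ju_j$. By (5.3), a disjoint pair in the union of these families lies inside one of them. Lemma 5.2 gives

$$u^2-2\lambda u\le\sum_j(u_j^2+2\lambda u_j)\le u\big(\max_ju_j+2\lambda\big).$$

So $u\le\max_jt_j(x)+4\lambda$, which proves (a).

For (b), the family $\{y:j\in\Gamma(y)\}$ has density at least $1/2$. If $j'\ne j$ and $j'\in\Gamma(y')$, then by (5.3) no member of this family is disjoint from $y'$. By Lemma 5.3, $t_{j'}(x)$ is negligible. Now sum over $j'$. □

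*Proof of Lemma 5.4.* Write $\gamma_c=\beta_{v,c}$ and $\gamma_c'=\max_{j\in V}\beta_{j,c}$. By (P1) and Lemma 5.7(a), every typical $x$ satisfies

$$r(x)\le\gamma'_{\chi(x)}+4\eta+\nu(x).\tag{5.4}$$

Atypical sets contribute negligibly to (5.1), because $r(x)\le k$.

*Step 1: we may assume that $\varepsilon<10^{-4}$.* Lemma 5.2 gives $A\le\sum_c\gamma_c^2+2\lambda$. By Lemma 5.5 and the maximality of $\beta$, we have $\gamma_0+2\gamma_0'\le\beta+6\lambda$, and $\gamma_c+2\gamma_c'\le2\beta+6\lambda$ for every other $c$. Hence

$$\begin{aligned}A+2\,\mathbf Er&\le\sum_c\gamma_c(\gamma_c+2\gamma_c')+2\lambda+8\eta+\mathrm{negl}\\&\le\beta^2+2\beta(1-\beta)+9\eta+\mathrm{negl}\\&=1-\varepsilon^2+9\eta+\mathrm{negl}.\end{aligned}$$

This suffices if $\varepsilon\ge10^{-4}$. From now on $\varepsilon<10^{-4}$, so $v$ is heavy and $c_v=0$.

*Step 2: reduction to the heavy colors.* A $k$-subset of $V$ of color $0$ meets every $x\notin B$. By Lemma 5.3, such $k$-sets have negligible density. If $j$ is uniform in $x$, then $y+j$ is a uniform $k$-subset of $V$. It follows that the sets $x\notin B$ contribute negligibly to $\mathbf Er$.

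For $j\in H$, let $Q_j$ be the family of typical $x$ with $\chi(x)=c_j$. Let $Q=\bigcup_{j\in H}Q_j\subseteq B$, and let $L$ consist of the other typical members of $B$.

Every $x\in Q_j$ contains $j$, since otherwise (P1) would give a set of color $c_j$ disjoint from $x+v$. By (P1) again, $t_j(x)\ge1/2$. Put $d(x)=1-t_j(x)$ for $x\in Q_j$, and let $T=\mathbf E[d(x)\mathbf 1_Q(x)]$. Lemma 5.7(b) gives $r(x)\le1-d(x)+\mathrm{negl}$ on $Q$. On $L$ we have $\gamma'_{\chi(x)}<1-\theta$, so (5.4) gives $r(x)\le1-\theta/2+\nu(x)$. Therefore

$$2\,\mathbf Er\le2\varepsilon-2T-\theta\mu(L)+\mathrm{negl}.$$

Two members of the same $Q_j$ are never disjoint, so

$$A=1-2\varepsilon+K(B,B)+\Pr[\chi(x)=\chi(y)\ne0]\le1-2\varepsilon+K(Q,Q)+3K(L,B)+\mathrm{negl}.$$

By (P2), $3K(L,B)\le3(\varepsilon+\eta)\mu(L)\le\theta\mu(L)$. Adding the two bounds, we see that it remains to prove

$$K(Q,Q)\le2T.\tag{5.5}$$

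*Step 3: proof of (5.5) when $b_l\le0.9$ for all $l\in H$.* Let $\rho=(k-1)/(n-k)$, which is the probability that $y$ contains a given element of $V\setminus x$. For $x\in Q_j$, put

$$\sigma(x)=\rho\sum_{l\in H\setminus x}d_{jl}(x).$$

For each $l\in H\setminus x$, we have $\Pr[y\cap H=\{l\}\mid x]\ge\rho(1-2\lambda|H|)\ge\rho(1-6\theta)$. These events are disjoint, so $d(x)\ge(1-6\theta)\sigma(x)$.

If $x\in Q_j$ and $y\in Q_l$ are disjoint, then $d_{jl}(x)+d_{lj}(y)\ge1-2\eta$ by (5.2) and (P4). We sum over such pairs, and use symmetry and (P3):

$$\begin{aligned}(1-2\eta)K(Q,Q)&\le2\sum_{j\in H}\mathbf E\Big[\mathbf 1_{Q_j}(x)\sum_{l\in H\setminus x}d_{jl}(x)\Pr[y\in Q_l\mid x]\Big]\\&\le2(0.9+\eta)\,\mathbf E[\sigma(x)\mathbf 1_Q(x)]\le\frac{0.9+\eta}{1-6\theta}\cdot2T.\end{aligned}$$

This implies (5.5).

*Step 4: proof of (5.5) when $b_l>0.9$ for some $l\in H$.* For $j\in H$, let

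$$q_j=\Pr[x\in Q_j\mid j\in x]\le b_j,\qquad d_j=\Pr[h(y+j)\ne c_j\mid j\notin y].$$

Let $\pi=\mu(Q)=\lambda\sum_jq_j\le\varepsilon$. Since $1/\lambda\le n$, Lemma 5.6 gives $q_l\ge b_l-\mathrm{negl}\ge0.8$.

A random $k$-set containing $j$ also contains $v$ with probability $\lambda$. The maximality of $\beta$ therefore yields

$$\varepsilon\le1-\beta_{j,c_j}=\lambda(1-b_j)+(1-\lambda)d_j,$$

so $d_j\ge\pi-\lambda+\lambda q_j$.

Given $j\in x$, apply Lemma 5.2 to the disjoint sets $x\setminus\{j\}$ and $y$. Using $2\lambda\sqrt u\le0.1u+10\lambda^2$ and $\lambda|H|\le3\theta$, we obtain

$$\begin{aligned}T&\ge\lambda\sum_{j\in H}\big(q_jd_j-2\lambda\sqrt{q_jd_j}\big)\ge0.9\lambda\sum_{j\in H}q_jd_j-0.03\lambda^2\\&\ge0.9\big(\pi^2-\lambda\pi+0.64\lambda^2\big)-0.03\lambda^2.\end{aligned}$$

The second part of Lemma 5.2 gives $K(Q,Q)\le\pi^2+4\lambda^2\pi$, and $\pi<10^{-4}$. Hence

$$2T-K(Q,Q)\ge0.8\pi^2-1.8\lambda\pi+1.09\lambda^2\ge0,$$

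because $1.8^2<4\cdot0.8\cdot1.09$. This proves (5.5) and the lemma. □

### 5.3. Proof of Theorem 5.1.

An LSH whose similarity vanishes on disjoint pairs is supported on acceptable functions. Since $f$ is linear, the maximum defining $E_k(n)$ is attained by a single acceptable $h$. Write $s=2k-1$, and note that a given element lies in $X\cup Y$ with probability $s/n$.

Take an optimal function on $\mathcal U_{n-1,k}$, and give one new color to all sets containing $n$. A pair whose union contains $n$ then collides with probability exactly $1/s$. So, for $n>s$,

$$E_k(n)\ge(1-s/n)\,E_k(n-1).\tag{5.6}$$

Thus $\binom nsE_k(n)$ is nondecreasing in $n$. At $n=s$ the constant function is acceptable, so this quantity starts at $1-1/s\ge2/3$. This is the construction of [6, Lemma 5.9].

Conversely, apply Lemma 5.4 to an optimal function on $\mathcal U_{n,k}$. Its restriction to the sets avoiding $v$ is acceptable. So, for $n\ge C_0k\ln k$,

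$$E_k(n)\le(1-s/n)\,E_k(n-1)+\xi_n/n.\tag{5.7}$$

Put $C=12C_0$. By (5.6) and (5.7), $\binom nsE_k(n)$ has a constant value $a_k\ge2/3$ for $n\ge Ck^2$. Since $E_k\le1$, we have $a_k\le\binom{Ck^2}s$. The inequality $\binom ms/\binom ns\le(m/n)^s$ for $m\le n$ now gives (ii).

For (i), iterate (5.7) down to $m=\lfloor n/3\rfloor$:

$$E_k(n)\le\frac{\binom ms}{\binom ns}+\sum_{t=m+1}^n\frac{\xi_t}t\le3^{-s}+3e^{-4n/(Ck)}.$$

The first term is at most $\frac12e^{-k}\le\frac12e^{-n/(Ck)}$, because $k\ge2$ and $n\le Ck^2$. The second is at most $\frac38e^{-n/(Ck)}$, because $n/(Ck)\ge\ln2$. □

### 5.4. The distortion of Braun–Blanquet.

The wider range of Theorem 5.1 lets us use sets of almost linear size.

THEOREM 5.8. *On subsets of $[n]$, as $n\to\infty$,*

$$2-O\!\left(\frac{\log n}n\right)\le\mathsf{distortion}(\text{BRAUN-BLANQUET})\le2-\frac2{n+1}.$$

*Proof.* Let $k=\lfloor n/(2C\ln n)\rfloor$. For large $n$, Theorem 5.1(i) applies and gives $E_k(n)\le n^{-2}$. On $k$-sets, Braun–Blanquet is $0$ for disjoint pairs and $1/k$ for pairs with one common element. An LSH of distortion $\Delta$ therefore satisfies

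$$\frac1{k\Delta}\le\frac1{2k-1}+\frac1{n^2}.$$

It follows that $\Delta\ge2-1/k-4k/n^2=2-O(\log n/n)$.

The upper bound comes from MinHash, as in [6]. If $X$ and $Y$ intersect and $u=|X\cup Y|$, then $(u+1)/2\le\max(|X|,|Y|)\le u$. So the ratio of Braun–Blanquet to Jaccard lies between $1$ and $2n/(n+1)$. □

### 5.5. The range of Theorem 5.1.

The conclusion $f(S)\le(1+o(1))/(2k-1)$ does not extend to all $k<n/2$. Hence the hypothesis $n\ge Ck\ln k$ can be weakened by at most a factor $O(\log k)$.

LEMMA 5.9. *If $n\to\infty$ and $k/n\to\alpha\in(3/8,1/2)$, then $\liminf\,(2k-1)E_k(n)\ge2\alpha^2(8\alpha-3)>0$.*

*Proof.* Hash $X$ to $\star$ if $|X\cap[3]|\ge2$, and otherwise to the MinHash value of $X\setminus[3]$. Disjoint sets never collide.

With probability $3/n$, the common element of $X$ and $Y$ lies in $[3]$. In that case both sets get $\star$ with probability $2\alpha^2+o(1)$. Otherwise at most one of them gets $\star$, and each does so with probability $3\alpha^2-2\alpha^3+o(1)$. If neither does, they collide with probability at least $1/(2k-1)$. Thus

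$$(2k-1)f(S)\ge12\alpha^3+1-6\alpha^2+4\alpha^3-o(1)=1+2\alpha^2(8\alpha-3)-o(1).\qquad□$$

## 6. Conclusions.

We determined the distortion of cosine, and of each $\ell_p$ dot product, on nonnegative vectors in all sufficiently high dimensions. We also found the exact dependence on $n$ of the $k$-sets error term for $n\ge Ck^2$, and extended the $k$-sets method to sets of almost linear size.

Three questions remain. We do not know whether Theorem 4.1 holds in every dimension, and we have not determined the numbers $a_k$. A logarithmic gap also remains in Theorem 5.8. A bound $E_k(n)=O(1/k^2)$ for some $k=\Theta(n)$ would close it, showing that Braun–Blanquet has distortion $2-\Theta(1/n)$.
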